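# TWO RANDOM HEADS BREAK THE DOUBLY EXPONENTIAL CONDITIONING OF STACKED LINEARIZED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized attention cubes the condition number $\kappa$ of the Gram matrix, so $L$ parameter-free layers give $\kappa^{3^L}$. This paper determines how much of that growth survives with $H$ heads. The setting is an attention-only stack of fixed dimensions, without skip connections or masks, whose total head dimension is at least the input rank $r$. For $H\ge2$ the answer depends on $k=\lceil\log_H r\rceil$. With independent Gaussian weights, the worst-case exponent of $\kappa$ is the binomial expansion of $3^L=(1+2)^L$ cut off after $k$ terms. For each fixed input, almost surely $\log\kappa\sim cL^k$ with an explicit $c>0$, with or without row normalization, while one head gives order $3^L$. The $j$-th logarithmic spectral gap has order $L^{1+\nu}$, where $H^\nu$ is the largest power of $H$ dividing $j$. The same laws hold for the centered tokens of softmax attention, when they start at maximal rank and collapse. Finally, with arbitrary bounded weights and activations of unit order, the optimal worst-case depth at which a linearized stack can undo a condition number $\kappa$ is $\Theta\big((\log\kappa)^{2^{k-1}}\big)$.

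## 1 INTRODUCTION

Miñoza et al. (2026) trace the distance between attention and its neural tangent kernel (NTK) to one identity: the map $X\mapsto XX^\top X$ cubes the Gram matrix. Iterating it gives condition number $\kappa^{3^L}$ at depth $L$ (their Remark 4.7). At the other extreme, infinitely many independently initialized heads reduce the one-layer exponent from three to one (their Theorem C.9).

Attention layers in use lie between these extremes, with several heads but far fewer heads than dimensions. Miñoza et al. leave the spectral interaction of heads open (Appendix E.3). They also note that normalization between layers destroys their closed form (Appendix B.17.2). The question studied here is *how far the cubic law extends to finitely many heads, and how quickly well-chosen weights can reverse it.*

The mechanism is a counting effect. Each head sees the same input spectrum, so $H$ heads supply $H$ copies of every eigenvalue. The $j$-th eigenvalue is then multiplied by the square of eigenvalue number $\lceil j/H\rceil$. With one head, each eigenvalue feeds back into itself. With two or more, each eigenvalue after the first is driven by an earlier one, and this chain reaches the top of the spectrum within $k$ steps.

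### 1.1 Contributions

For Gaussian weights, Theorem 4.1 gives the output spectrum of one layer up to factors independent of the input, and Corollary 4.2 gives the exact amplification exponent at every depth. Theorem 4.3 gives the almost sure growth of every spectral gap, with its constant when $H\ge2$. Corollary 4.4 derives the resulting NTK widths at initialization. Theorem 4.5 transfers the law to collapsing softmax attention. Theorem 4.7 proves a depth lower bound for all bounded linearized stacks, with a matching construction.

## 2 RELATED WORK

Dong et al. (2021) bound the norm of the centered tokens in pure softmax attention by a doubly exponentially decaying quantity, under a smallness condition. Their bound does not determine the ratios between singular values, which are the subject here. Wu et al. (2024) study collapse under masks and LayerNorm. Nait Saada et al. (2024) bound the stable rank at fixed depth and growing context length, modeling attention by independent Markov matrices. Hayase & Karakida (2026) obtain limiting spectral distributions for multi-head attention. Levine et al. (2020) study the separation rank of multi-head linearized stacks. None of these gives the polynomial hierarchy below. Depth lower bounds for exact computation by linear attention can be obtained by counting degrees (Roy & Karmakar, 2026), whereas Theorem 4.7 concerns an approximate task.

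Several tools are borrowed. Additivity of log-volumes under isotropic random matrices is the idea behind Newman (1986). His factors are independent and give linear growth, while here each factor depends on the product before it. Lemma A.1 is a standard type of estimate for graded matrices (Demmel et al., 1999). Lemma A.5 adapts the classical minimum-modulus argument (Levin, 1996). Inequality (8) is a simple form of the cubic bound of Dong et al.

## 3 METHODOLOGY

**Problem setup.** The input $X_0\in\mathbb R^{n\times d}$ has rank $r\ge2$. There are $H$ heads of dimension $p\le d$, and $Hp\ge r$ is assumed throughout. This includes $p=d/H$ and $p=d$. Set $k=\lceil\log_Hr\rceil$, with $k=\infty$ for $H=1$, and write $\bar j=\lceil j/H\rceil$.

For any matrix, $\lambda_j=\sigma_j^2$ is the $j$-th largest Gram eigenvalue and $\|\cdot\|$ is the operator norm. Define

$$\kappa=\frac{\lambda_1}{\lambda_r},\qquad g_j=\log\frac{\lambda_j}{\lambda_{j+1}},\qquad s_j=\log\frac{\lambda_1}{\lambda_j},\qquad S_j=\sum_{i\le j}s_i .$$

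### 3.1 Multi-Head Linearized Attention

**Definition 3.1 (Layer and Stacks).** For $Q_h,K_h,V_h\in\mathbb R^{d\times p}$ and $O_h\in\mathbb R^{p\times d}$, let

$$\mathcal A(X)=\sum_{h=1}^H(XQ_h)(XK_h)^\top(XV_h)O_h .$$

The *plain stack* is $X_{l+1}=\mathcal A(X_l)$, with separate weights in each layer. The *normalized stack* also rescales every row to unit length after each layer, and requires nonzero input rows. Weights are *Gaussian* if all entries in all layers are independent standard normals.

One head with identity weights gives $XX^\top X$. Changing the variance of any of the four weight types only rescales $\mathcal A$.

Let $Q=[Q_1\cdots Q_H]$, and let $O$ stack the $O_h$ vertically. Then

$$\mathcal A(X)=XT,\qquad T=QBO,\qquad B=\bigoplus_{h=1}^HK_h^\top X^\top XV_h. \tag{1}$$

### 3.2 Growth Constants

Let $\zeta_t=\mathbb E\log\chi_t^2$. Write $j\le r$ as $j=(q-1)H+i$ with $1\le i\le H$. Let $D_q$ be an $H\times H$ diagonal matrix with independent entries, each a product of two independent $\chi_{p-q+1}$ variables. Let $\Omega$ be an independent $H\times H$ standard Gaussian matrix. Let $\eta_{q,i}$ be the expected logarithm of the squared distance from row $i$ of $\Omega D_q$ to the span of the earlier rows. Set

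$$\theta_j^\star=\eta_{q,i}+\zeta_j-\zeta_i+\zeta_{d-j+1},\qquad \gamma_j=\theta_j^\star-\theta_{j+1}^\star\quad(j<r). \tag{2}$$

These numbers depend only on $j,d,H,p$.

## 4 THEORETICAL ANALYSIS

The results follow the chain

$$H\text{ copies of the spectrum}\ \longrightarrow\ s_j\mapsto s_j+2s_{\bar j}\ \longrightarrow\ k\text{ nested sums over depth}.$$

**Theorem 4.1 (One-Layer Spectral Law).** *Let the weights be Gaussian, let $X$ have rank $r$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $j\le r$,*

$$\big|\log\lambda_j(\mathcal A(X))-\log\lambda_j(X)-2\log\lambda_{\bar j}(X)\big|\le C\log(Hd/\delta),$$

*where $C$ is an absolute constant.*

**Corollary 4.2 (Amplification Exponent).** *Let $E(L)=\sum_{0\le t<k}\binom Lt2^t$. For the plain Gaussian stack, with probability at least $1-\delta$,*

$$\Big|\log\kappa(X_L)-\sum_{0\le t<k}\binom Lt2^t\,s_{\lceil r/H^t\rceil}(X_0)\Big|\le CL\,E(L)\log(HdL/\delta).$$

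*The sum is at most $E(L)\log\kappa(X_0)$, with equality when $\lambda_2(X_0)=\lambda_r(X_0)$.*

Proofs in Appendix A.1. The error does not depend on the input, so $E(L)$ is the exact worst-case exponent as $\kappa(X_0)\to\infty$. It equals $3^L$ precisely when $L<k$, and it equals one at every depth precisely when $H\ge r$.

The next theorem fixes the input and lets the depth grow. It applies even when $\kappa(X_0)=1$.

**Theorem 4.3 (Polynomial Hierarchy of Spectral Gaps).** *For the plain or normalized Gaussian stack, the following hold almost surely.*

*(i) Let $H\ge2$. Write $j<r$ as $j=H^\nu i$ with $H\nmid i$. Then $\gamma_i\ge1/d$ and*

$$\lim_{L\to\infty}\frac{g_j(X_L)}{L^{\nu+1}}=\frac{2^\nu\gamma_i}{(\nu+1)!}. \tag{3}$$

*Consequently,*

$$\lim_{L\to\infty}\frac{\log\kappa(X_L)}{L^k}=c:=\frac{2^{k-1}}{k!}\sum_{1\le i<r/H^{k-1}}\gamma_i>0. \tag{4}$$

*(ii) If $H=1$, each $3^{-L}g_j(X_L)$ converges to a finite, strictly positive random limit.*

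Proof in Appendix A.3.

Now attach a two-layer ReLU readout of width $m$ to unit rows $x_a$. Its first-layer NTK at initialization is

$$[\mathbf K_m]_{ab}=\frac{x_a^\top x_b}{m}\sum_{i=1}^m\mathbf 1[w_i^\top x_a>0,\ w_i^\top x_b>0],$$

with independent standard Gaussian $w_i$, and $\mathbf K_\infty=\mathbb E\mathbf K_m$. Fix $\varepsilon\in(0,1)$. Following the criterion of Miñoza et al., let $m^\star$ be the least width at which $\|\mathbf K_m-\mathbf K_\infty\|\le\varepsilon\lambda_{\min}(\mathbf K_\infty)$ has probability above $15/16$. Here $\lambda_{\min}$ is the ordinary smallest eigenvalue.

**Corollary 4.4 (Kernel Width at Depth).** *Let $H\ge2$ and $n\ge3$, with no two input rows collinear. For the normalized Gaussian stack, almost surely $m^\star(X_L)=\exp((\gamma_1+o(1))L)$. If $r>H$, then $m^\star(X_L)=\kappa(X_L)^{o(1)}$.*

Proof in Appendix A.3.

**Theorem 4.5 (Softmax Attention).** *Let $H\ge2$ and*

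$$X_{l+1}=\sum_h\operatorname{softmax}\big(X_lQ_hK_h^\top X_l^\top\big)X_lV_hO_h,$$

*with independent centered Gaussian weights of any fixed positive variance for each of the four types. Let $R_l$ be $X_l$ with its mean row subtracted from every row. Suppose $R_0$ has rank $r=\min(n-1,d)$, with $2\le r\le Hp$.*

*Then, almost surely on the event $\{R_l\to0\}$, equations (3) and (4) hold with $R_L$ in place of $X_L$. This event always has positive probability. Its probability tends to one as $\|R_0\|\to0$, and equals one if $\mathbb E\log\sum_h\|V_hO_h\|<0$.*

Proof in Appendix A.4.

### 4.1 Arbitrary Bounded Projections

Miñoza et al. observe that a query–key product proportional to $(X^\top X)^{-1}$ cancels the cube (Remark C.6). That matrix has condition number $\kappa$. The next result shows what can be done with weights that stay bounded as $\kappa$ grows.

**Definition 4.6 (Recovery Depth).** Fix $\Lambda>1$. A plain stack is *$\Lambda$-bounded* on $X_0$ if every $Q_h,K_h,V_h,O_h$ has norm at most $\Lambda$, and $\Lambda^{-1}\le\|X_l\|\le\Lambda$ at every layer. The weights may depend on $X_0$. For $\|X_0\|=1$, let $D(X_0)$ be the least depth $L$ of such a stack with $\kappa(X_L)\le2$.

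**Theorem 4.7 (Optimal Recovery Depth).** *For $H\ge2$, as $\kappa\to\infty$,*

$$\sup_{\|X_0\|=1,\ \kappa(X_0)\le\kappa}D(X_0)=\Theta\big((\log\kappa)^{2^{k-1}}\big),$$

*with constants depending only on $H,r,\Lambda$. The lower bound holds for every input with $\lambda_1/\lambda_2\ge\kappa$. On such an input, every successful stack passes through a layer with $\log\kappa(X_l)=\Omega\big((\log\kappa)^{2^{k-1}}\big)$. For $H=1$, $D(X_0)=\infty$ once $\kappa(X_0)$ is large enough.*

Proof in Appendix A.5. When $2\le H<r$, recovery from a large top gap therefore requires first making the conditioning superpolynomially worse.

## 5 WORKED EXAMPLES

The table evaluates the theorems. No experiments are reported.

| Heads | Exponent $E(L)$ | Order of $\log\kappa(X_L)$ | Recovery depth |
|---|---|---|---|
| $H\ge r$ | $1$ | $L$ | $\Theta(\log\kappa)$ |
| $r^{1/2}\le H<r$ | $2L+1$ | $L^2$ | $\Theta(\log^2\kappa)$ |
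| $r^{1/3}\le H<r^{1/2}$ | $2L^2+1$ | $L^3$ | $\Theta(\log^4\kappa)$ |
| $H=1$ | $3^L$ | $3^L$ | infinite |

For $r=d=768$ and $H=L=12$, the exponent is $289$, against $3^{12}=531441$ for one head. For $H=2$ and $r=8$, the seven gaps grow with degrees $1,2,1,3,1,2,1$.

## 6 DISCUSSION

**The readout matters.** A ReLU readout responds to angles between rows, which are controlled by the first gap. For an independently initialized linear-attention readout, Miñoza et al. (Corollary C.13) show that $\Theta(\kappa^2/\varepsilon^2)$ heads are necessary and sufficient for their criterion at confidence $1-10^{-5}$. By (4), this is $\exp((2c+o(1))L^k)$. The two readouts thus have very different requirements on the same features.

**Skip connections matter.** One head with a skip connection and a rescaling implements the classical Newton–Schulz step $X\mapsto\frac32X-\frac12XX^\top X$. This reaches condition number two in $O(\log\kappa)$ layers. For $r>H$, Theorem 4.7 separates the two architectures in depth.

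## 7 LIMITATIONS

The stacks have no skip connections, masks, or intermediate MLPs. The random results require independent Gaussian weights. The almost sure laws hold at fixed dimensions and give no rate of onset. Almost sure softmax collapse is proved only under the stated moment condition. Theorem 4.7 covers plain stacks, and its constants depend on the rank. The NTK statements concern initialization.

## 8 CONCLUSION

For Gaussian attention-only stacks, doubly exponential conditioning is specific to one head. With $H\ge2$ heads it is replaced by $\exp((c+o(1))L^{\lceil\log_Hr\rceil})$, and row normalization changes neither the degree nor the constant. The same integer $\lceil\log_Hr\rceil$ determines the optimal recovery depth of bounded stacks.

## REFERENCES

J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač. Computing the singular value decomposition with high relative accuracy. *Linear Algebra and its Applications*, 299, 1999.

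Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

T. Hayase and R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

Y. Levine, N. Wies, O. Sharir, H. Bata, and A. Shashua. Limits to depth efficiencies of self-attention. *NeurIPS*, 2020.

J. M. A. Miñoza, P. M. P. Medina, and S. C. Ibañez. Linearized attention cannot enter the kernel regime at any practical width. arXiv:2603.13085, 2026. Statement numbers follow the revised manuscript.

T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.

C. M. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Communications in Mathematical Physics*, 103, 1986.

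S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1(1), 2020.

A. Roy and S. Karmakar. Executing causal structure learning with linear-attention transformers. arXiv:2610.10395, 2026.

X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. arXiv:2405.18781, 2024.

# SUPPLEMENTARY MATERIAL

## A THEORETICAL PROOFS AND DERIVATIONS

Constants $C$ are absolute in Appendix A.1. Afterwards they may depend on dimensions and variances, but never on the input or the layer. Implicit constants in almost sure estimates may be random.

### A.1 Proofs of Theorem 4.1 and Corollary 4.2

**Lemma A.1 (Graded Gaussian Matrices).** *Let $\Gamma$ be standard Gaussian with both dimensions at most $N$, where $N\ge2$. Let $Y,Y'$ be fixed. With probability at least $1-\delta$, for all $j\le\min(\operatorname{rank}Y,\operatorname{rank}Y')$,*

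$$|\log\lambda_j(Y\Gamma Y')-\log\lambda_j(Y)-\log\lambda_j(Y')|\le C\log(N/\delta).$$

*Proof.* By rotational invariance, take $Y,Y'$ square and diagonal with nonincreasing nonnegative entries. Let $\Gamma_j$ be the leading $j\times j$ block of $\Gamma$. Restricting to that block gives

$$\sigma_j(Y\Gamma Y')\ge\sigma_j(Y)\sigma_j(Y')/\|\Gamma_j^{-1}\|.$$

Subtract from $\Gamma$ the matrix $\Gamma_{:,<j}\Gamma_{j-1}^{-1}\Gamma_{<j,:}$, which has rank $j-1$. The remainder vanishes on the first $j-1$ rows and columns. Hence

$$\sigma_j(Y\Gamma Y')\le\sigma_j(Y)\sigma_j(Y')\big(\|\Gamma\|+\|\Gamma\|^2\|\Gamma_{j-1}^{-1}\|\big),$$

with the second term absent for $j=1$.

Markov's inequality gives $\Pr(\|\Gamma\|>Nu)\le u^{-2}$. Each row of $\Gamma_j^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$, so $\Pr(\|\Gamma_j^{-1}\|>u)\le j^{3/2}/u$. A union bound finishes the proof. □

The errors thus have exponential tails, and second moments bounded uniformly in $Y,Y'$.

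*Proof of Theorem 4.1.* Apply the lemma to $K_h^\top(X^\top X)$ and then to $(K_h^\top X^\top X)V_h$. Up to factors $(Hd/\delta)^{\pm C}$, every block of $B$ has nonzero singular values $\lambda_1(X),\dots,\lambda_{\min(p,r)}(X)$. Merging the $H$ lists gives

$$|\log\lambda_j(B)-2\log\lambda_{\bar j}(X)|\le C\log(Hd/\delta),\qquad j\le r. \tag{5}$$

Apply the lemma twice more, to $XQB$ and to $(XQB)O$. Each of the $2H+2$ applications is made with failure probability $\delta/(2H+2)$. □

*Proof of Corollary 4.2.* Define $(\Pi s)_j=s_{\bar j}$. Applying Theorem 4.1 at each layer gives

$$s(X_{l+1})=(I+2\Pi)s(X_l)+e_l,\qquad (e_l)_1=0,\qquad\|e_l\|_\infty\le C\log(HdL/\delta).$$

Since $(\Pi^ts)_j=s_{\lceil j/H^t\rceil}$, the powers $\Pi^t$ with $t\ge k$ vanish on vectors whose first coordinate is zero. On those vectors, $(I+2\Pi)^l=\sum_{t<k}\binom lt2^t\Pi^t$ has $\ell_\infty$ operator norm at most $E(l)$. Iterate the recursion and read coordinate $r$. The equality case holds because $\lceil r/H^t\rceil\ge2$ for $t<k$. □

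### A.2 An Additive Potential

The errors in Theorem 4.1 accumulate at the same order as the slowest gaps, so their mean must be found exactly. For $1\le j\le\operatorname{rank}Y$, set

$$\Psi_j(Y)=\mathbb E\log\det(\Omega YY^\top\Omega^\top),\qquad \psi_j=\Psi_j-\Psi_{j-1},\qquad\Psi_0=0,$$

where $\Omega$ is standard Gaussian with $j$ rows. These functions depend only on the nonzero singular values of $Y$.

**Lemma A.2.** *Whenever the terms are defined:*

*(a) $|\psi_j(Y)-\log\lambda_j(Y)|\le C$.*

*(b) If $Y,Y'$ have equal rank and their nonzero eigenvalues agree within factors $e^{\pm\epsilon}$, then $|\psi_j(Y)-\psi_j(Y')|\le2j\epsilon$.*

*(c) $\psi_j(Y)\ge\psi_{j+1}(Y)$, and $\psi_j(I_d)=\zeta_{d-j+1}$.*

*(d) For standard Gaussian $\Gamma$, $\mathbb E\psi_j(Y\Gamma Y')=\psi_j(Y)+\psi_j(Y')$.*

*Proof.* Part (a) follows from Lemma A.1 applied to $\Omega Y$, with $Y$ replaced by the diagonal matrix of its nonzero singular values. After the same replacement, (b) follows from monotonicity of the determinant in the positive semidefinite order.

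For (c), $\psi_j(Y)$ is the expected log squared distance from one row of $\Omega Y$ to the span of $j-1$ other rows. Enlarging the span can only decrease this distance. For $Y=I_d$ the squared distance is $\chi^2_{d-j+1}$.

For (d), write $\Omega Y=ZF$, where $Z$ is $j\times j$ and $F$ has orthonormal rows. The determinant defining $\Psi_j(Y\Gamma Y')$ equals $\det(Z)^2\det(F\Gamma Y'Y'^\top\Gamma^\top F^\top)$. Given $\Omega$, the matrix $F\Gamma$ is standard Gaussian. So $\Psi_j$ is additive, and hence so is $\psi_j$. □

For $X$ of rank $r$ and $B$ as in (1), define

$$\phi_j(X)=\mathbb E\psi_j(B)+\zeta_{d-j+1},\qquad\theta_j(X)=\phi_j(X)-2\log\lambda_{\bar j}(X).$$

By (5) and part (a), $|\theta_j|\le C$. For nested sums of squares, $\mathbb E[\chi_t^2/\chi_{t+1}^2]=t/(t+1)$, so Jensen's inequality gives $\zeta_{t+1}-\zeta_t\ge1/(t+1)$. With part (c),

$$\phi_j(X)-\phi_{j+1}(X)\ge1/d,\qquad j<r. \tag{6}$$

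**Lemma A.3 (Drift).** *Let $X_l,Y_l$ have $d$ columns and be determined by the layers before $l$. Suppose $\operatorname{rank}X_l=r\ge j$ and $\operatorname{rank}Y_l\ge j$. Let $T_l$ be the matrix (1) formed from $X_l$ and the Gaussian weights of layer $l$. Almost surely, $\operatorname{rank}(Y_lT_l)\ge j$ and*

$$\sum_{l<L}\big[\psi_j(Y_lT_l)-\psi_j(Y_l)-\phi_j(X_l)\big]=o(L).$$

*Proof.* Apply Lemma A.2(d) to $O$ and then to $Q$. This shows that each summand has conditional mean zero. Lemma A.1, equation (5), and Lemma A.2(a) give the rank claim and a uniform bound on the conditional second moments. The strong law for martingales applies. □

**Lemma A.4 (Separated Spectra).** *If $\min_{a<r}g_a(X)\to\infty$, then $\theta_j(X)\to\theta_j^\star$.*

*Proof.* By invariance take $X^\top X$ diagonal, and hold the Gaussian matrices fixed along the limit. Let $k_a,v_a\in\mathbb R^p$ be the rows of $K_h,V_h$, and let $B_h$ be the corresponding block of $B$. For $q\le\min(p,r)$, the Cauchy–Binet formula gives

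$$\frac{\wedge^qB_h}{\lambda_1\cdots\lambda_q}\longrightarrow(k_1\wedge\dots\wedge k_q)(v_1\wedge\dots\wedge v_q)^\top .$$

Taking ratios of successive norms,

$$\frac{\sigma_q(B_h)}{\lambda_q}\longrightarrow\operatorname{dist}(k_q,\operatorname{span}k_{<q})\cdot\operatorname{dist}(v_q,\operatorname{span}v_{<q}).$$

Over the $H$ heads, these limits form a copy of $D_q$.

Replace $B$ by the diagonal matrix of its nonzero singular values $b_a$, ordered first by $q$ and then by head. Let $J=(q-1)H$ and $j=J+i$, allowing $0\le i\le H$. Then

$$\det(\Omega B^2\Omega^\top)=\sum_{|I|=j}\det(\Omega_{:,I})^2\prod_{a\in I}b_a^2 .$$

Divide by $\prod_{a\le j}\lambda_{\bar a}^2$. Only sets with $[J]\subseteq I\subseteq[J+H]$ survive, and the quotient converges almost surely to

$$\Big(\prod_{q'<q}\det D_{q'}^2\Big)\cdot\det\big(\Omega_{:,[J]}^\top\Omega_{:,[J]}\big)\cdot\det\big(\tilde\Omega D_q^2\tilde\Omega^\top\big).$$

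Here $\tilde\Omega$ consists of columns $J+1,\dots,J+H$ of $\Omega$, projected onto the orthogonal complement of the first $J$ columns. It is an $i\times H$ standard Gaussian matrix. The middle factor has expected logarithm $\sum_{t=i+1}^{J+i}\zeta_t$.

By Lemma A.1 and (5), the logarithms of the quotients are bounded in $L^2$, so their expectations converge. Subtracting the result for $i-1$ from the result for $i$ gives

$$\mathbb E\psi_j(B)-2\log\lambda_q\longrightarrow\eta_{q,i}+\zeta_j-\zeta_i .$$

Adding $\zeta_{d-j+1}$ gives (2). □

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Let $Y_0=X_0$ and $Y_{l+1}=Y_lT_l$. The sum in Lemma A.3 telescopes, so by Lemma A.2(a),

$$\log\lambda_j(Y_L)=\sum_{l<L}\phi_j(X_l)+o(L).$$

The same holds for any fixed subset of rows whose initial rank is at least $j$. In particular, every nonzero row of $Y_L$ has log squared norm $\sum_{l<L}\phi_1(X_l)+o(L)$.

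In the plain stack, $X_L=Y_L$. In the normalized stack, $X_L$ is $Y_L$ multiplied on the left by a diagonal matrix, whose condition number is $e^{o(L)}$ by the row estimate. In both cases,

$$g_j(X_L)=\sum_{l<L}(\phi_j-\phi_{j+1})(X_l)+o(L). \tag{7}$$

The rest of the proof uses no property of the trajectory except (7).

By (6), all gaps tend to infinity. Lemma A.4 then gives $\theta_j(X_l)\to\theta_j^\star$.

If $H\nmid j$, then $\overline{j+1}=\bar j$, so $\phi_j-\phi_{j+1}=\theta_j-\theta_{j+1}$. Hence $g_j(X_L)/L\to\gamma_j$, and $\gamma_j\ge1/d$ by (6).

If $H\mid j$, then $\bar j=j/H$ and $\overline{j+1}=j/H+1$. Since the $\theta_j$ are bounded,

$$g_j(X_L)=2\sum_{l<L}g_{j/H}(X_l)+O(L).$$

For $H\ge2$, induction on $\nu$ gives (3). Since $H^{k-1}<r\le H^k$, the largest $\nu$ among $j<r$ is $k-1$. It is attained exactly at $j=iH^{k-1}$ with $1\le i<r/H^{k-1}$. Summing the gaps gives (4).

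For $H=1$, put $G_L=\sum_{l<L}g_j(X_l)$. Then $G_{L+1}=3G_L+O(L)$, so $G_L=\xi3^L+O(L)$ for some finite $\xi$. By (6) and (7), $G_L$ grows at least quadratically, which forces $\xi>0$. Thus $3^{-L}g_j(X_L)\to2\xi$. □

*Proof of Corollary 4.4.* Let $\vartheta_{ab}$ be the angle between two rows of $X_L$. Then $\sin^2\vartheta_{ab}$ is the Gram determinant of the corresponding rows of $Y_L$, divided by their squared norms. The row-subset estimate gives

$$\log\sin^2\vartheta_{ab}=\sum_{l<L}(\phi_2-\phi_1)(X_l)+o(L)=-\gamma_1L+o(L).$$

For unit rows with $\|x_a\pm x_b\|\ge\Delta$ for all $a\ne b$, Oymak & Soltanolkotabi (2020) prove $\lambda_{\min}(\mathbf K_\infty)\ge\Delta/(100n^2)$. Here one may take $\Delta=\min_{a\ne b}\sin\vartheta_{ab}$.

Conversely, among three nearly collinear rows, some pair has a small acute angle $\vartheta$. Its principal submatrix gives

$$\lambda_{\min}(\mathbf K_\infty)\le\frac12-\frac{(\pi-\vartheta)\cos\vartheta}{2\pi}=O(\vartheta).$$

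Hence $\lambda_{\min}(\mathbf K_\infty)^{-2}=\exp((\gamma_1+o(1))L)$.

Theorem 4.5 of Miñoza et al., whose proof uses only that the rows have unit norm, gives $m^\star\ge1/(8\varepsilon^2\lambda_{\min}^2)$. Since $\mathbb E\|\mathbf K_m-\mathbf K_\infty\|_F^2\le n^2/(4m)$, Markov's inequality gives $m^\star\le1+4n^2/(\varepsilon^2\lambda_{\min}^2)$. This proves the first claim. The second follows from (4), because $r>H$ means $k\ge2$. □

### A.4 Proof of Theorem 4.5

Near collapse, softmax attention is close to $\mathcal A$ in norm. This alone does not control small singular values, which the remainder might cancel. The next lemma limits such cancellation.

**Lemma A.5.** *Let $F$ be holomorphic near the disc $|z|\le\rho$, where $\rho\ge9$. Suppose $|F|\le1$ on the disc and $F(0)\ne0$. Let $t\ge0$ be random with bounded density and finite mean. Then*

$$\Pr\big(t\le\sqrt\rho/3,\ \ |F(t)|<|F(0)|^{5/2}\big)\le C/\log\rho,$$

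*where $C$ depends only on the law of $t$.*

*Proof.* Put $u_0=-\log|F(0)|$. If $u_0=0$, then $F$ is constant, so assume $u_0>0$. Let $a_1,\dots,a_N$ be the zeros in $|z|\le\sqrt\rho$, with multiplicity. Set

$$b_a(z)=\frac{\rho(z-a)}{\rho^2-\bar az},\qquad F_1=F\Big/\prod_ib_{a_i}.$$

The maximum principle gives $|F_1|\le1$. Evaluating at zero gives $N\le2u_0/\log\rho$.

Suppose $t\le\sqrt\rho/3$. Harnack's inequality for $-\log|F_1|$ on $|z|<\sqrt\rho$ gives $|F_1(t)|\ge|F_1(0)|^2$. Also $|b_a(t)|\ge|t-a|/(2\rho)\ge|b_a(0)|^2|t-a|/(2|a|)$. Therefore

$$-\log|F(t)|\le2u_0+\sum_i\log_+\frac{2|a_i|}{|t-a_i|}.$$

Each summand has expectation at most $C$, because $2|a|/|t-a|\le2(1+t)(1+1/|t-a|)$. By Markov's inequality, the sum exceeds $u_0/2$ with probability at most $2CN/u_0\le4C/\log\rho$. □

*Proof of Theorem 4.5.*

**Collapse is doubly exponential.** Consider one layer with input rows $x_a=\bar x+y_a$, where $y_a$ are the rows of $R$. Define

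$$\mu(u)=\frac{\sum_be^{u^\top y_b}y_b}{\sum_be^{u^\top y_b}}.$$

Row $a$ of $\operatorname{softmax}(XQ_hK_h^\top X^\top)X$ is $\bar x+\mu(K_hQ_h^\top x_a)$. For real $u$, the derivative $D\mu(u)$ is a covariance matrix of the $y_b$, so its norm is at most $\|R\|^2$. Comparing each $x_a$ with $\bar x$ gives

$$\|R_{l+1}\|\le w_l\|R_l\|^3,\qquad w_l=\sqrt n\sum_h\|Q_h\|\|K_h\|\|V_h\|\|O_h\|. \tag{8}$$

Let $Z_l=\sum_{v\ge0}3^{-v-1}\log w_{l+v}$. Iterating (8),

$$\limsup_{v\to\infty}3^{-v}\log\|R_{l+v}\|\le\log\|R_l\|+Z_l.$$

The $Z_l$ are identically distributed and integrable, so $\liminf|Z_l|<\infty$ almost surely by Fatou's lemma. On $\mathcal C=\{R_l\to0\}$, the right side is therefore negative for some $l$. Hence $\|R_l\|\le\exp(-\Omega(3^l))$ almost surely on $\mathcal C$.

The same inequality gives $\Pr(\mathcal C)\ge\Pr(Z_0<-\log\|R_0\|)$. This is positive, since $w_0$ can be arbitrarily small, and it tends to one as $\|R_0\|\to0$.

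Each layer multiplies the largest row norm by at most $\sum_h\|V_hO_h\|$. The strong law gives $\|X_l\|\le e^{O(l)}$. It also gives $X_l\to0$ when $\mathbb E\log\sum_h\|V_hO_h\|<0$. This proves the claims about $\Pr(\mathcal C)$.

**Analytic dependence on the query scale.** Write $Q=t\hat Q$ with $t=\|Q\|_F$. The scale $t$ is independent of $\hat Q$ and of the other weights. Let $zW(z)$ be the centered output when $Q$ is replaced by $z\hat Q$. Let $\beta$ be the maximum of $1$ and the norms of all $K_h,V_h,O_h$.

For complex $u$ with $\|u\|\|R\|\le1/2$, the denominator of $\mu$ has modulus at least $n(2-\sqrt e)$, and $\|D\mu(u)\|\le C\|R\|^2$. Repeating the comparison behind (8) shows that $W$ is holomorphic and satisfies

$$\|W(z)\|\le U:=C\beta^3\|R\|^3\qquad\text{for }|z|\le\rho:=\frac1{2\beta\|X\|\|R\|}.$$

Since $D\mu(0)=R^\top R/n$, one has $tW(0)=\mathcal A(R)/n$. For $t\le\rho$, the Schwarz lemma gives

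$$\|R_{l+1}-\mathcal A(R_l)/n\|\le2Ut^2/\rho. \tag{9}$$

On the real line $W$ is analytic, and $W(0)$ has rank $r$ almost surely if $R$ does. So $W(t)$ has rank at least $r$ almost surely. Since $r$ is the largest possible rank, every $R_l$ has rank exactly $r$.

By Borel–Cantelli, $\log\beta_l$, $|\log t_l|$, and the errors in Theorem 4.1 for $\mathcal A(R_l)$ are all $O(\log l)$. On $\mathcal C$ it follows that $\log\rho_l=\Omega(3^l)$.

**A preliminary conditioning bound.** For $j\le r$, let $F(z)$ be the average of the squares of the $j\times j$ minors of $W(z)/U$. It is holomorphic, with $|F|\le1$ on $|z|\le\rho$. For real $z$, Cauchy–Binet gives

$$C^{-1}\prod_{i\le j}\frac{\lambda_i(W(z))}{U^2}\le F(z)\le\prod_{i\le j}\frac{\lambda_i(W(z))}{U^2}.$$

Since $\|W(t)\|\le U$, the upper estimate gives $S_j(R_{l+1})\le-\log F(t)$. The lower estimate and Theorem 4.1 give

$$-\log F(0)\le\sum_{i\le j}(s_i+2s_{\bar i})(R_l)+O(\log l)\le S_j(R_l)+2HS_{\bar j}(R_l)+O(\log l).$$

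Condition on the past and on all current weights except $t$. This fixes $F$ and $\rho$. By Lemma A.5, the event

$$\big\{\log\rho_l\ge2^l,\ \ t_l\le\sqrt{\rho_l}/3,\ \ F(t_l)<F(0)^{5/2}\big\}$$

has probability at most $C2^{-l}$, so it occurs only finitely often. On $\mathcal C$ its first two conditions eventually hold. Thus, almost surely on $\mathcal C$, for all large $l$,

$$S_j(R_{l+1})\le\tfrac52S_j(R_l)+5HS_{\bar j}(R_l)+O(\log l).$$

Now $S_1=0$, and $\bar j<j$ for $j\ge2$ because $H\ge2$. Induction on $j$ gives $S_j(R_l)=O(2.6^l)$.

**Transfer.** On $\mathcal C$, Theorem 4.1 now gives $\sigma_r(\mathcal A(R_l))\ge\|R_l\|^3\exp(-O(2.6^l))$. The error in (9) is at most $\|R_l\|^3\exp(-\Omega(3^l))$. By Weyl's inequality, the nonzero eigenvalues of $R_{l+1}$ and $\mathcal A(R_l)/n$ agree within factors $1+o(1)$.

The difference $\psi_j-\psi_{j+1}$ is invariant under rescaling, so Lemma A.2(b) gives

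$$(\psi_j-\psi_{j+1})(R_{l+1})=(\psi_j-\psi_{j+1})(\mathcal A(R_l))+o(1).$$

Lemma A.3 holds on the whole probability space, with both of its sequences equal to $R_l$ and the weights standardized. Summing over $l$ therefore yields (7) for $R_L$, almost surely on $\mathcal C$. Equations (3) and (4) follow as in Appendix A.3. □

### A.5 Proof of Theorem 4.7

For $H\ge2$, put $j_t=\lceil r/H^{k-t}\rceil$ for $0\le t\le k$. Then $j_0=1$, $j_1\ge2$, $j_k=r$, and $\overline{j_t}=j_{t-1}$.

*Lower bound.* Consider a $\Lambda$-bounded stack with $\kappa(X_L)\le2$. Rank cannot increase, so every $X_l$ has rank $r$. In (1), $\|Q\|,\|O\|\le\sqrt H\Lambda$ and $\sigma_i(B)\le\Lambda^2\lambda_{\bar i}(X)$. Submultiplicativity of norms of exterior powers gives

$$\prod_{i\le j}\lambda_i(X_{l+1})\le(H^2\Lambda^8)^j\prod_{i\le j}\lambda_i(X_l)\,\lambda_{\bar i}(X_l)^2 .$$

Set $b=r\log(2H^2\Lambda^{16})$. Since $|\log\lambda_1(X_l)|\le2\log\Lambda$ at every layer,

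$$S_j(X_{l+1})\ge S_j(X_l)+2S_{\bar j}(X_l)-b,\qquad S_j(X_L)\le b. \tag{10}$$

If $H=1$ and $\log\kappa(X_0)>b$, then $S_r$ starts above $b$ and increases at every layer. This contradicts $S_r(X_L)\le b$, so $D(X_0)=\infty$.

For $H\ge2$, let $P_t=\max_{l\le L}S_{j_t}(X_l)$, and suppose $P_t\ge4b$. By (10), $S_{j_t}$ falls by at most $b$ per layer. Starting at its maximum, it therefore stays at least $P_t/2$ for at least $P_t/(2b)$ consecutive layers, all before layer $L$. If $t<k$, each of these layers increases $S_{j_{t+1}}$ by at least $P_t-b\ge P_t/2$. Hence

$$\frac{P_{t+1}}{4b}\ge\Big(\frac{P_t}{4b}\Big)^2.$$

If $\lambda_1/\lambda_2\ge\kappa$ at the input, then $P_1\ge\log\kappa$. For $\log\kappa\ge4b$, iteration gives

$$P_k\ge4b\Big(\frac{\log\kappa}{4b}\Big)^{2^{k-1}}.$$

Both lower bounds follow, since $L\ge P_k/(2b)$ and $\max_l\log\kappa(X_l)\ge P_k/r$.

*Construction.* Let $\|X\|=1$, with right singular vectors $v_1,\dots,v_r$. Write each $j\le r$ as $j=(q-1)H+h$ with $1\le h\le H$, so that $q\le p$. Set column $q$ of $Q_h$ to $v_j$, and column $q$ of both $K_h$ and $V_h$ to $v_q$. Set row $q$ of $O_h$ to $\alpha_jv_j^\top$, where

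$$\alpha_j^2=\min\big\{\Lambda^2,\ 1/(\lambda_j\lambda_{\bar j}^2)\big\}.$$

All other entries are zero. Every weight matrix has norm at most $\Lambda$, and $T=\sum_j\alpha_j\lambda_{\bar j}v_jv_j^\top$. With $a=2\log\Lambda$, the layer acts by

$$s_j\mapsto(s_j+2s_{\bar j}-a)_+ .$$

This preserves the ordering of the eigenvalues and keeps $\|X\|=1$.

Repeat this layer, and let $\tau_t$ be the first time at which $s_{j_t}=0$. It remains zero afterwards, because $s_{j_{t-1}}\le s_{j_t}$. Since $s_{j_0}=0$, one has $\tau_1\le\lceil(\log\kappa)/a\rceil$.

The quantity $s_{j_t}$ falls by at most $a$ per layer, so it never exceeds $a\tau_t$. At time $\tau_t$, therefore, $s_{j_{t+1}}\le\log\kappa+2a\tau_t^2$. From then on it falls by $a$ per layer until it vanishes. Thus

$$\tau_{t+1}\le\tau_t+2\tau_t^2+\lceil(\log\kappa)/a\rceil .$$

It follows that $\tau_k=O\big((\log\kappa)^{2^{k-1}}\big)$, and at depth $\tau_k$ the condition number is exactly one. □
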